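\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\lmax}{\lambda_{\max}}

\title{Exact Independence Without Data Splitting:\\ The Efficiency Region and the Capacity of a Shared Dataset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data splitting makes $C$ analyses of one dataset independent under every distribution, at the price of an efficiency of $1/C$ for each. We show that the same finite-sample, distribution-free guarantee can cost far less, and we determine its cost.

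For any fixed family of asymptotically linear test statistics with unknown correlation matrix $R$, we characterize the efficiencies that are compatible with exact independence. The only constraint is that the studies together use no more Fisher information in any direction than the dataset holds. The optimal common efficiency is $1/\lmax(R)$, and it is reached without knowledge of $R$. Splitting is optimal only when all the statistics are perfectly correlated.

When the number of studies grows, a second, algebraic obstruction appears. Consider $C$ bounded outcomes whose covariance matrix has norm at most $\Lambda$. Exactly independent tests with power at effect size $d$ need a sample of order $\Lambda/d^2+C/d$, and this suffices up to a squared logarithm in the second term. Splitting needs order $C/d^2$. Thus an additional study with sample size requirement $M$ costs about $\sqrt M$ observations, and the Type I error count remains exactly binomial.
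\end{abstract}

\section{Introduction}

Studies that draw on the same registry tend to make their errors together. Dale, Rodu, Currie and Baiocchi \cite{dale} ask how a dataset of size $N$ should be shared among $C$ studies to limit this risk. They show that among rules that make the studies independent by running each test on its own subset, equal splitting is best, with asymptotic relative efficiency $1/C$. If each study needs $M$ observations, the dataset then has capacity $N/M$. To go further they give up independence, and bound the variance of the error count through their Expected Variance Ratio (EVR). This leaves a basic question. Are the rates $1/C$ and $N/M$ the price of independence, or only the price of obtaining it from subsets?

The existing alternatives to splitting \cite{cox} are of two kinds. \textit{Parametric} methods give exact independence within a specified family. They include Gaussian randomization \cite{tian,rasines}, data fission \cite{leiner} and data thinning \cite{neufeld,gthin}. For Gaussian data with unknown covariance, Dharamshi et al.\ \cite{gauss} obtain independent folds by rotation, and the folds receive fractions of the information that sum to one. \textit{Asymptotic} methods drop the parametric assumption but give independence only in the limit \cite{rasines,perry}. The closest earlier idea is the \textit{whitening} of Li and Fithian \cite{whiteout}, which underlies fixed-$X$ knockoffs \cite{knockoffs}. It adds Gaussian noise to an estimator to make its covariance diagonal. Whitening is exact for Gaussian estimators whose covariance is known up to scale, and is approximate otherwise. We know of no earlier procedure that is exactly independent under every distribution and has efficiencies summing to more than one.

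We construct such procedures and prove that they are optimal. Theorem~\ref{thm:main} treats the means of $C$ bounded outcomes. It produces statistics that are mutually independent under every distribution, whichever hypotheses are true, and exactly standard normal under their nulls. Each behaves like a $z$-statistic with standard error
\[
\max\Big\{\sqrt{\lambda/N},\ \kappa\, C\log^2N/N\Big\},
\]
where $\lambda$ is the largest eigenvalue of the unknown covariance matrix and $\kappa$ depends only on the accuracy required. For outcomes of unit variance, splitting gives $\sqrt{C/N}$.

Theorem~\ref{thm:region} extends the construction to arbitrary asymptotically linear statistics and identifies the attainable efficiencies exactly. Splitting bounds the \textit{trace} of a certain matrix by one, whereas independence bounds only its \textit{largest eigenvalue}. Theorem~\ref{thm:capacity} shows that the second term of the standard error is also necessary, apart from the logarithm. For weakly correlated outcomes, the capacity under exact independence is therefore about $N/\sqrt M$. Section~\ref{sec:examples} evaluates these results in the examples of \cite{dale}.

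The construction regards a probability as an unbiased estimate of a polynomial, as in the theory of $U$-statistics \cite{halmos} and Bernoulli factories \cite{keane}. The main work is a proof that this estimate is nonnegative on every dataset. The capacity bound uses the polynomial method, in the manner of Nisan and Szegedy \cite{nisan}.

\section{Exactly Independent Statistics from Shared Data}

\begin{definition}
A \emph{procedure} is a Markov kernel from datasets $(X_1,\dots,X_N)$ to outputs $(Z_1,\dots,Z_C)$. It is \emph{exactly independent} if, for every distribution $P$ on the sample space, the $Z_i$ are mutually independent when the $X_j$ are iid from $P$.
\end{definition}

This is the guarantee that data splitting provides. For a distribution $P$ on $[-1,1]^C$, let $\theta=(\theta_1,\dots,\theta_C)$ be its mean and let $\lambda(P)$ be the largest eigenvalue of its covariance matrix.

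\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1)$ there is a constant $\kappa=\kappa(\varepsilon)$ with the following property. Let $C\ge1$ and $N\ge3$, and put
\[
\sigma(P)=\max\Big\{\sqrt{\frac{\lambda(P)}{N}},\ \frac{\kappa\, C\log^2N}{N}\Big\}.
\]
There is an exactly independent procedure for $N$ observations in $[-1,1]^C$ such that, for every $P$ and every $i$:
\begin{enumerate}[label=\alph*)]
\item if $\theta_i=0$, then $Z_i\sim\cN(0,1)$ exactly;
\item $\big|\PP(Z_i\le t)-\Phi\big(t-\theta_i/\sigma(P)\big)\big|\le\varepsilon$ for all $|t|\le1/\varepsilon$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Let $c_{\alpha/2}$ be the upper $\alpha/2$ quantile of $\cN(0,1)$.

\begin{corollary}
Reject the hypothesis $\theta_i=0$ when $|Z_i|>c_{\alpha/2}$. If $C_0$ of the hypotheses are true, the Type I error count is exactly $\mathrm{Binomial}(C_0,\alpha)$, and it is independent of the statistics for the false hypotheses.
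\end{corollary}

In particular the EVR is exactly $1$, and every tail probability and stop-loss premium of the error count is the same as with $C$ separate datasets. Methods that assume independent $p$-values, such as that of Benjamini and Hochberg \cite{bh}, apply without correction.

\begin{remark}
The construction works backward from the law that the outputs should have. We first discretize each output. We prescribe a polynomial in $\theta_i$ for the probability of each value, and we multiply these polynomials over the studies. The procedure outputs a pattern with probability equal to the symmetric unbiased estimate of the corresponding product. Independence is then automatic, provided that all these estimates are nonnegative.

Two facts make this possible. First, a power curve that varies on the scale $\sigma$ is close to a polynomial of degree about $1/\sigma$, although a single test needs $1/\sigma^2$ observations to realize it. Hence the product can have degree below $N$. Second, unbiased estimation acts approximately as a deconvolution by the sampling noise of the mean. If the prescribed laws contain at least that much Gaussian noise in every direction, the result stays positive.
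\end{remark}

\section{Fisher Information Is the Only Obstruction for a Fixed Number of Studies}

Now let the sample space be arbitrary. Fix $C$ studentized test statistics $T_1^{(n)},\dots,T_C^{(n)}$, defined for all sample sizes $n$. Call $P_0$ a \textit{regular null} if under $P_0$
\[
T_i^{(n)}=n^{-1/2}\sum_{j\le n}\psi_i(X_j)+o_p(1),\qquad \EE\psi_i=0,\quad \EE\psi_i^2=1 .
\]
This is the asymptotically linear setting of \cite{dale}. Use the inner product of $L^2(P_0)$, and write
\[
R=\big(\langle\psi_i,\psi_j\rangle\big)_{i,j},\qquad R_e=\big(\sqrt{e_ie_j}\,R_{ij}\big)_{i,j}\quad\text{for } e\in(0,\infty)^C .
\]
For a bounded function $g$ of mean zero, let $dP_{N,g}=(1+g/\sqrt N)\,dP_0$. Under these local alternatives, $T_i$ computed on a fraction $e_i$ of the data converges to $\cN(\sqrt{e_i}\langle\psi_i,g\rangle,1)$. This motivates the following definition.

\begin{definition}
A sequence of procedures \emph{has efficiencies $e$ within $\varepsilon$} at $P_0$ if
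\[
\limsup_{N\to\infty}\ \sup_{|t|\le1/\varepsilon}\big|\PP_{N,g}(Z_i\le t)-\Phi\big(t-\sqrt{e_i}\langle\psi_i,g\rangle\big)\big|\le\varepsilon
\]
for all $i$ and all bounded $g$ of mean zero with $\|g\|\le1/\varepsilon$. The vector $e$ is \emph{attainable} at $P_0$ if, for every $\varepsilon\in(0,1)$, some sequence of exactly independent procedures has this property.
\end{definition}

Only the efficiency is asymptotic here. Independence is required at each sample size and under every $P$, including distributions for which the central limit theorem fails.

\begin{theorem}\label{thm:region}
\begin{enumerate}[label=\alph*)]
\item A vector $e$ is attainable at a regular null $P_0$ if and only if $\lmax(R_e)\le1$. Equivalently,
\begin{equation}\label{eq:info}
\sum_{i=1}^C e_i\langle\psi_i,g\rangle^2\le\|g\|^2\qquad\text{for all }g\in L^2(P_0).
\end{equation}
\item Given weights $w\in(0,1]^C$ and $\varepsilon\in(0,1)$, a single sequence of exactly independent procedures has efficiencies $w/\lmax(R_w)$ within $\varepsilon$ at every regular null.
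\end{enumerate}
In particular, the maximin asymptotic relative efficiency under exact independence is $1/\lmax(R)$.
\end{theorem}

The proof is in Appendix~\ref{app:region}.

\begin{remark}
The left side of \eqref{eq:info} is the Fisher information that the limiting outputs carry in the direction $g$. The right side is the information in the dataset. Splitting attains the smaller region $\sum_ie_i=\operatorname{tr}R_e\le1$, and the two regions agree only if $R$ has rank one. At the other extreme, if $R=\Id$ then every study can keep full efficiency. The region in part a) is the one that whitening \cite{whiteout} gives for Gaussian statistics with known $R$. Exactness under all distributions therefore has no asymptotic cost.
\end{remark}

\section{The Capacity of a Dataset Under Exact Independence}

Condition \eqref{eq:info} places no limit on the number of uncorrelated studies. In finite samples there is such a limit.

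\begin{definition}
Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. For integers $1\le\Lambda\le C$ and $d\in(0,1/2]$, let $N^*(C,\Lambda,d)$ be the least $N$ for which there is an exactly independent procedure, with observations in $[-1,1]^C$ and $C$ binary decisions as outputs, that satisfies the following whenever $\lambda(P)\le\Lambda$. Test $i$ rejects with probability at most $\alpha$ if $\theta_i=0$, and with probability at least $1-\beta$ if $|\theta_i|\ge d$.
\end{definition}

\begin{theorem}\label{thm:capacity}
There are $c,c'>0$, depending only on $\alpha$ and $\beta$, such that
\[
c\Big(\frac{\Lambda}{d^2}+\frac Cd\Big)\ \le\ N^*(C,\Lambda,d)\ \le\ c'\Big(\frac{\Lambda}{d^2}+\frac Cd\log^2\frac Cd\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:capacity}. The term $C/d$ arises because rejection probabilities are polynomials in $P$. Independence multiplies these polynomials, so their degrees add, and the total cannot exceed $N$.

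A single test needs $M\asymp d^{-2}$ observations. Once $N\ge2c'\Lambda/d^2$, Theorem~\ref{thm:capacity} places the number of studies that the dataset supports between constant multiples of $N/(\sqrt M\log^2N)$ and $N/\sqrt M$. Splitting supports order $N/M$.

\section{Worked Examples}\label{sec:examples}

\subsection{Univariate Regressions on a Shared Cohort}

Section 5.2 of \cite{dale} considers ten regressions of $X_i$ on $Y_i$, where $X$ and $Y$ are independent standardized Gaussian vectors with correlation matrices $\Sigma_X$ and $\Sigma_Y$. The influence functions are $X_iY_i$, so $R$ is the entrywise product of $\Sigma_X$ and $\Sigma_Y$. Splitting has efficiency $0.1$. If all correlations are at most $2/3$ in absolute value, the absolute row sums of $R$ are at most $5$, so Theorem~\ref{thm:region} gives efficiency at least $0.2$. For the first pair of matrices in Appendix C of \cite{dale}, these sums are below $1.2$, and the efficiency exceeds $0.83$.

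The procedure in Appendix~\ref{app:region} applies Theorem~\ref{thm:main} to clipped $t$-statistics computed on blocks of the data. These have mean zero under the null by symmetry. The error count is therefore exactly binomial in this example.

\subsection{A Common Control Group}

With $C$ treatment arms and one control arm, all of equal size and variance, $R_{ij}=1/2$ for $i\ne j$. The optimal efficiency is $2/(C+1)$. Splitting the control arm alone, as in Section 5.1 of \cite{dale}, already gives this value. Here the overlap in information is real, and Theorem~\ref{thm:region} shows that no exactly independent procedure improves on that design.

\section{Discussion}

Exact independence does not require disjoint data. Its cost is set by the information that the studies have in common, together with about $\sqrt M$ observations per study.

These results determine what is possible, and they are not yet a practical method. The constant $\kappa$ from our proof is very large. The output probabilities are explicit finite sums, but we give no efficient sampler. The procedure also needs a custodian who knows the list of statistics in advance, so it does not replace the uncoordinated subsampling of \cite{dale}. It remains open whether the logarithmic factor in Theorem~\ref{thm:capacity} is necessary.

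\begin{thebibliography}{99}
\bibitem{knockoffs} R. F. Barber and E. J. Cand\`es. Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43, 2015.
\bibitem{bh} Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. Roy. Statist. Soc. B} 57, 1995.
\bibitem{boas} R. P. Boas. \emph{Entire Functions}. Academic Press, 1954.
\bibitem{cox} D. R. Cox. A note on data-splitting for the evaluation of significance levels. \emph{Biometrika} 62, 1975.
\bibitem{dale} R. Dale, J. Rodu, M. E. Currie and M. Baiocchi. Data reuse and the long shadow of error: splitting, subsampling, and prospectively managing inferential errors. arXiv:2604.07580, 2026.
\bibitem{gauss} A. Dharamshi, A. Neufeld, L. L. Gao, J. Bien and D. Witten. Decomposing Gaussians with unknown covariance. arXiv:2409.11497, 2024.
\bibitem{gthin} A. Dharamshi, A. Neufeld, K. Motwani, L. L. Gao, D. Witten and J. Bien. Generalized data thinning using sufficient statistics. arXiv:2303.12931, 2023.
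\bibitem{halmos} P. R. Halmos. The theory of unbiased estimation. \emph{Ann. Math. Statist.} 17, 1946.
\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{keane} M. S. Keane and G. L. O'Brien. A Bernoulli factory. \emph{ACM Trans. Model. Comput. Simul.} 4, 1994.
\bibitem{leiner} J. Leiner, B. Duan, L. Wasserman and A. Ramdas. Data fission: splitting a single data point. arXiv:2112.11079, 2021.
\bibitem{whiteout} X. Li and W. Fithian. Whiteout: when do fixed-$X$ knockoffs fail? arXiv:2107.06388, 2021.
\bibitem{neufeld} A. Neufeld, A. Dharamshi, L. L. Gao and D. Witten. Data thinning for convolution-closed distributions. arXiv:2301.07276, 2023.
\bibitem{nisan} N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. \emph{Comput. Complexity} 4, 1994.
\bibitem{perry} R. Perry, S. Panigrahi and D. Witten. Post-selection inference for penalized M-estimators via score thinning. arXiv:2601.13514, 2026.
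\bibitem{rasines} D. G. Rasines and G. A. Young. Splitting strategies for post-selection inference. \emph{Biometrika} 110, 2023.
\bibitem{tian} X. Tian and J. Taylor. Selective inference with a randomized response. \emph{Ann. Statist.} 46, 2018.
\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{vdv} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\end{thebibliography}

\appendix
\section{Proofs of Technical Results}

We use three standard facts. Empirical variances and covariances are normalized by the number of observations.

\begin{description}
\item[(B)] \textit{Bernstein's inequality} \cite[Chapter 11]{boas}. If $f(x)=\int e^{\ii\omega x}d\nu(\omega)$ for a finite complex measure $\nu$ on $[-W,W]$, then $\|f^{(k)}\|_\infty\le W^k\|f\|_\infty$. We call $\nu$ the spectral measure of $f$.

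\item[(M)] \textit{The matrix Chernoff bound} \cite[Theorem 1.1]{tropp}. Let $Y_j$ be independent positive semidefinite $C\times C$ matrices with $\|Y_j\|\le r_0$ and $\|\sum\EE Y_j\|\le m_0$. For $0<x\le1$,
\[
\PP\big(\|\textstyle\sum Y_j\|\ge(1+x)m_0\big)\le C\exp(-x^2m_0/(3r_0)).
\]

\item[(V)] Draw $k$ values, iid or without replacement, from a population with variance $v$ that lies in an interval of length $2\sqrt C$. Their empirical variance is below $(1-\gamma)v$ with probability at most $3\exp(-\gamma^2kv/(32C))$, for $0<\gamma<1$.
\end{description}

To see (V), center the population. By Chernoff's bound, the mean square is below $(1-\gamma/2)v$ with probability at most $e^{-\gamma^2kv/(32C)}$. By Hoeffding's bound, the squared mean exceeds $\gamma v/2$ with probability at most $2e^{-\gamma kv/(4C)}$. Both bounds hold without replacement by \cite[Theorem 4]{hoeffding}.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

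Put
\[
\gamma=\varepsilon^2/100,\qquad \rho=1-4\gamma,\qquad \ell=\log N,\qquad \sigma_0=\kappa C\ell^2/N .
\]
If $\sigma_0\ge1/\varepsilon$, then $|\theta_i|/\sigma(P)\le\varepsilon$, and independent standard normal outputs suffice. So assume $\sigma_0<1/\varepsilon$, that is,
\begin{equation}\label{eq:large}
N/C>\varepsilon\kappa\ell^2 .
\end{equation}
The constants $K,\eta,W$ below, and those in $O(\cdot)$, depend only on $\varepsilon$. We choose $\kappa$ last, and all inequalities are asserted for $\kappa$ sufficiently large in terms of $\varepsilon$. By \eqref{eq:large}, this also makes $N$ and $N/C$ large.

\subsubsection*{Step 1: The marginal laws}

Partition $\RR$ into $I_1=(-\infty,-1/\varepsilon]$, intervals $I_2,\dots,I_{K-1}$ of positive length at most $\gamma$, and $I_K=(1/\varepsilon,\infty)$. Let $\xi\sim\cN(0,1)$, $p_y=\PP(\xi\in I_y)$ and $\eta=\frac\gamma2\min_yp_y$.

\begin{lemma}\label{lem:marg}
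There are a constant $W$ and functions $g_1,\dots,g_K:\RR\to[\eta,1]$ with sum $1$, whose spectral measures $\nu_y$ are supported in $[-W,W]$ and have total variation at most $N^2$, such that $f_y(x)=\EE g_y(x+\xi)$ satisfies
\[
f_y(0)=p_y,\qquad \sum_y\big|f_y(x)-\PP(x+\xi\in I_y)\big|\le3\gamma\quad\text{for }|x|\le N/2 .
\]
\end{lemma}

\begin{proof}
Move $(N,\infty)$ from $I_K$ to $I_1$, and call the new cells $\tilde I_y$. Let $\zeta$ have the Fej\'er distribution, whose characteristic function is $(1-|\omega|)_+$. Put $g^0_y(x)=\PP(x+\zeta/W\in\tilde I_y)$. As $W\to\infty$, the law of $\xi+\zeta/W$ tends to that of $\xi$ in total variation. We may therefore fix $W$ so that, for all large $N$,
\[
\sum_y\big|\EE g_y^0(x+\xi)-\PP(x+\xi\in I_y)\big|\le\eta\qquad(|x|\le N/2).
\]
Set $g_y=p_y+(1-\gamma)(g_y^0-\EE g_y^0(\xi))$. Then $\sum_yg_y=1$, $f_y(0)=p_y$ and $g_y\ge\gamma p_y-\eta\ge\eta$. The approximation error is at most $2\gamma+2\eta\le3\gamma$. For $y\ge2$ the cell $\tilde I_y$ has length at most $N$, so $g_y^0$ has a spectral density bounded by $N/(2\pi)$ and supported in $[-W,W]$. Since $g_1^0=1-\sum_{y\ge2}g^0_y$, every $\nu_y$ has total variation at most $2+KNW\le N^2$.
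\end{proof}

Put
\[
n=\lfloor(1-2\gamma)N\rfloor,\qquad b=\lfloor\gamma N/C\rfloor\ge\frac{\gamma N}{2C},\qquad m=\Big\lfloor\frac n{4C}\Big\rfloor\ge\frac N{10C}.
\]
Let $q_y$ be the Taylor polynomial of $f_y$ at $0$ of degree $m$. Then $\sum_yq_y=1$ and $q_y(0)=p_y$.

For an entire function $F$, write $\|F\|_{[r]}=\sum_k|F^{(k)}(0)|r^k/k!$. Expanding at $0$ shows that
\[
\sum_k|F^{(k)}(x)|r^k/k!\le\|F\|_{[r+1]}\qquad(|x|\le1).
\]
By (B), $|f_y^{(k)}(0)|\le W^k$. Since $m\sigma_0\ge\kappa/10$, for every $\sigma\ge\sigma_0$ we obtain
\begin{equation}\label{eq:taylor}
\begin{aligned}
\|q_y(\cdot/\sigma)\|_{[5]}&\le e^{5W/\sigma_0},\\
\|(f_y-q_y)(\cdot/\sigma)\|_{[9]}&\le\sum_{k>m}\Big(\frac{9eW}{k\sigma_0}\Big)^k\le2^{-m}\le N^{-3}.
\end{aligned}
\end{equation}

\subsubsection*{Step 2: The procedure}

Fix a dataset $x=(x_1,\dots,x_N)$. Partition its indices uniformly at random into a main set $A$ of size $n$, pilot sets $A_1,\dots,A_C$ of size $b$, and a reserve, which has size at least $\gamma N$. Let $\lambda_i$ be the largest eigenvalue of the empirical covariance matrix on $A_i$, and put
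\[
\sigma_i^2=\max\{\rho^{-4}\lambda_i/N,\ \sigma_0^2\}.
\]
For a polynomial $F$ on $\RR^C$ of degree at most $n$, let $U_A(F)$ be the $U$-statistic for $F(\theta)$ computed on $A$. Thus $U_A$ is linear, $U_A(1)=1$, and $U_A(\theta_{i_1}\cdots\theta_{i_k})$ is the average of $x_{j_1i_1}\cdots x_{j_ki_k}$ over distinct $j_1,\dots,j_k\in A$. For $y\in\{1,\dots,K\}^C$ define
\begin{equation}\label{eq:Q}
Q(y\mid x)=\EE_{\rm partition}\,U_A(F),\qquad F(\theta)=\prod_{i=1}^Cq_{y_i}(\theta_i/\sigma_i).
\end{equation}
Here $\deg F\le n/4$, and $\sum_yQ(y\mid x)=1$. Steps 3 and 4 show that $Q(y\mid x)>0$ for every $x$ and $y$.

Granting this, the procedure draws $Y$ from $Q(\cdot\mid x)$. It then draws the $Z_i$ independently, with $Z_i$ standard normal conditioned to lie in $I_{Y_i}$.

For iid data and a fixed partition, the $\sigma_i$ are independent of each other and of the main set, and $U_A$ is unbiased. Hence
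\begin{equation}\label{eq:product}
\PP(Y=y)=\prod_{i=1}^C\EE\,q_{y_i}(\theta_i/\sigma_i).
\end{equation}
Each factor sums to one over $y_i$. So the $Y_i$, and therefore the $Z_i$, are independent. If $\theta_i=0$, then $\PP(Y_i=y_i)=p_{y_i}$, which proves part a).

\subsubsection*{Step 3: An almost positive operator}

Put $L=W/(\eta\sigma_0)$ and $\delta=4CL/N=O(1/(\kappa\ell^2))$. Call a bounded function $G:\RR^C\to(0,\infty)$ \textit{slow} if
\[
|\log G(z)-\log G(z')|\le L\|z-z'\|_1\qquad\text{for all }z,z' .
\]
The next lemma says that $\prod_j(1+\langle v_j,\nabla\rangle)$, composed with enough Gaussian smoothing, is nearly convolution with a positive measure.

\begin{lemma}\label{lem:key}
Let $\tau\ge\sigma_0$ and $s=\tau^2/\sigma_0^2$. Suppose that $v_1,\dots,v_n\in\RR^C$ satisfy
\[
\sum_jv_j=0,\qquad\|v_j\|_\infty\le4/N,\qquad V:=\sum_jv_jv_j^\top\preceq(1-\gamma)\tau^2\Id .
\]
Then there are positive measures $\mu_+,\mu_-$ on $\RR^C$, whose sum $\mu$ has mass in $[1/2,2]$, such that:
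\begin{enumerate}[label=(\roman*)]
\item for $\|\omega\|_\infty\le L$,
\[
\Big|e^{-\tau^2|\omega|^2/2}\prod_j(1+\ii\langle\omega,v_j\rangle)-\int e^{\ii\langle\omega,z\rangle}d(\mu_+-\mu_-)(z)\Big|\le e^{-\kappa sC\ell};
\]
\item $\int G\,d\mu_-\le N^{-1}\int G\,d\mu$ for every slow $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
We move the non-Gaussian part of the product onto a sparse random set of factors, and spend the spare variance $\gamma\tau^2$ on smoothing those factors. Set
\[
u_0=\frac{\gamma}{80\ell},\qquad a=\frac{20\ell}{u_0^2},\qquad \varpi=2u_0^3 .
\]
Then $a\varpi=\gamma/2$, $a=O(\ell^3)$, $1/\varpi=O(\ell^3)$ and $\sqrt a\le au_0=O(\ell^2)$. Consequently
\begin{equation}\label{eq:delta}
2\delta+\delta^4/\varpi\le\gamma,\qquad \delta(au_0+1)\le1 .
\end{equation}

\textit{Sparsification.} Let $r(c)=(1+\ii c)e^{-\ii c-c^2/2}-1$. The series for the logarithm gives $|r(c)|\le|c|^3$ for $|c|\le1/3$. Fix $\omega$ with $\|\omega\|_\infty\le L$ and put $c_j=\langle\omega,v_j\rangle$. Then $|c_j|\le\delta$, $\sum c_j=0$ and $\sum c_j^2\le\tau^2|\omega|^2$. Let $J$ contain each index independently with probability $\varpi$, and define
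\[
\Xi_J=e^{-\omega^\top(\tau^2\Id-V)\omega/2}\prod_{j\in J}\Big(1+\frac{r(c_j)}\varpi\Big).
\]
Since $\sum c_j=0$, we have $\EE\,\Xi_J=e^{-\tau^2|\omega|^2/2}\prod_j(1+\ii c_j)$. By \eqref{eq:delta},
\[
\EE|\Xi_J|^2\le e^{-\gamma\tau^2|\omega|^2}\prod_j\big(1+2|c_j|^3+c_j^6/\varpi\big)\le1 .
\]
Call $J$ \textit{admissible} if $a\sum_{j\in J}v_jv_j^\top\preceq\gamma\tau^2\Id$. Apply (M) with $x=1$, $m_0=\gamma\tau^2/2$ and $r_0=16aC/N^2$. The probability that $J$ is not admissible is at most
\[
C\exp\big(-\gamma s\kappa^2C\ell^4/(96a)\big)\le e^{-2\kappa sC\ell}.
\]
By the Cauchy--Schwarz inequality, discarding these $J$ changes $\EE\,\Xi_J$ by at most $e^{-\kappa sC\ell}$.

\textit{Smoothing one factor.} Let $\phi_a$ be the $\cN(0,a)$ density. With $u=(t+1)/a$, define the signed density
\[
w(t)=(1-\varpi^{-1})\,\phi_{a-1}(t)+\varpi^{-1}(1+u)\,\phi_a(t+1).
\]
A Gaussian integral gives
\[
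\int e^{\ii ct}w(t)\,dt=e^{-(a-1)c^2/2}\big(1+r(c)/\varpi\big).
\]
For $|u|\le u_0$,
\begin{align*}
\log\frac{(1+u)\phi_a(t+1)}{\phi_{a-1}(t)}
&=\Big(\log(1+u)-u+\frac{u^2}2\Big)+\frac{(1-u)^2}{2(a-1)}+\frac12\log\Big(1-\frac1a\Big)\\
&\ge-u_0^3-\frac{u_0}{a-1}\ \ge\ -\varpi .
\end{align*}
Here we used $\log(1-1/a)\ge-1/(a-1)$ and $(a-1)u_0^2\ge1$. The ratio is therefore at least $1-\varpi$, so $w(t)\ge0$ when $|t+1|\le au_0$.

Since $au_0=\sqrt{20\ell a}$ and $\delta\sqrt a\le1$, Gaussian tail bounds give
\[
\int_{|t+1|>au_0}|w(t)|e^{\delta|t|}dt\le\varpi^{-1}e^{-10\ell+O(\sqrt\ell)}\le N^{-5}.
\]
On the remaining interval, $w$ has integral at least $1-N^{-5}$, and $\delta|t|\le1$ by \eqref{eq:delta}. A slow $G$ satisfies $|\log G(z+tv_j)-\log G(z)|\le\delta|t|$. Hence, for every $z$ and $j$,
\begin{equation}\label{eq:one}
\int_{w<0}|w(t)|\,G(z+tv_j)\,dt\le N^{-5}G(z)\le3N^{-5}\int|w(t)|\,G(z+tv_j)\,dt .
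\end{equation}

\textit{The measures.} For admissible $J$, the matrix
\[
\Omega_J=\tau^2\Id-V-(a-1)\sum_{j\in J}v_jv_j^\top
\]
is positive semidefinite. So $\Xi_J$ is the integral of $e^{\ii\langle\omega,z\rangle}$, where $z=z_0+\sum_{j\in J}t_jv_j$, against the signed measure
\[
\cN(0,\Omega_J)(dz_0)\prod_{j\in J}w(t_j)\,dt_j .
\]
Take the images under $z$ of its positive and negative parts. Sum them over admissible $J$ with weights $\PP(J)$, and call the results $\mu_+$ and $\mu_-$. This gives (i).

The product $\prod_jw(t_j)$ is negative only if some factor is negative. Applying \eqref{eq:one} to each $j\in J$ and summing gives (ii). Finally, $\mu_+-\mu_-$ has mass $\PP(J\text{ admissible})\in[1/2,1]$. Together with (ii) for $G=1$, this shows that $\mu$ has mass in $[1/2,2]$.
\end{proof}

\subsubsection*{Step 4: Positivity on every dataset}

Fix $x$ and $y$, and let $F$ be as in \eqref{eq:Q}. For any fixed $z\in\RR^C$,
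\[
U_A(F)=\sum_{J\subseteq A}\frac{(n-|J|)!}{n!}\Big(\prod_{j\in J}\langle x_j-z,\nabla\rangle F\Big)(z).
\]
Indeed, both sides are symmetric in the $x_j$ and affine in each of them. They agree when all the $x_j$ are equal, by Taylor's formula. So they agree everywhere, by polarization.

Take $z=\bar x$, the mean over $A$. If $\Gamma$ has the Gamma distribution with shape $n+1$ and scale $1$, then $\EE\Gamma^{-k}=(n-k)!/n!$ for $k\le n$. Therefore
\begin{equation}\label{eq:blossom}
U_A(F)=\EE_\Gamma\,\cD F(\bar x),\qquad\cD=\prod_{j\in A}(1+\langle v_j,\nabla\rangle),\qquad v_j=\frac{x_j-\bar x}\Gamma .
\end{equation}
We first show that
\begin{equation}\label{eq:goal}
\EE_{\rm partition}\,\cD F(\bar x)\ge\eta^C/8\qquad\text{for each fixed }\Gamma\ge(1-\gamma)n .
\end{equation}

Let $\hat\lambda$ be the largest eigenvalue of the empirical covariance matrix of the whole dataset. Put
\[
\tau^2=\max\{\rho^{-3}\hat\lambda/N,\ \sigma_0^2\},\qquad s=\tau^2/\sigma_0^2 .
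\]
Since $\Gamma\ge\rho N$, we have $\|v_j\|_\infty\le4/N$ and $V\preceq N\hat\lambda\Gamma^{-2}\Id\preceq\rho\tau^2\Id$. So Lemma~\ref{lem:key} applies. Its measures depend on the partition only through $A$.

\textit{(a) The untruncated product.} Let $F_i(t)=f_{y_i}(t/\sigma_i)$. This is the convolution of $\cN(0,\tau^2)$ with the real function
\[
h_i(t)=\int e^{\ii\omega t/\sigma_i}\,e^{-(1-\tau^2/\sigma_i^2)\omega^2/2}\,d\nu_{y_i}(\omega).
\]
The spectral measure of $h_i$ is supported in $[-W/\sigma_0,W/\sigma_0]$ and has total variation at most $H:=N^2e^{sW^2/2}$. Because $s\ge1$ and $\kappa$ is large,
\begin{equation}\label{eq:H}
He^{-\kappa s\ell}\le\frac{\eta}{4N^2},\qquad\text{and hence}\qquad H^Ce^{-\kappa sC\ell}\le\frac{\eta^C}{4N^2}.
\end{equation}

Call $i$ \textit{bad} if $\sigma_i<\tau$. If $i$ is not bad, then $h_i$ is a Gaussian average of $g_{y_i}(\cdot/\sigma_i)$, so $\eta\le h_i\le1$. In that case put $\bar h_i=h_i$. If $i$ is bad, put $\bar h_i\equiv H$. In both cases (B) gives
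\[
\eta\le\bar h_i\le H,\qquad|h_i^{(k)}|\le L^k\bar h_i\quad(k\ge0),\qquad|(\log\bar h_i)'|\le L .
\]
Thus $G(z)=\prod_i\bar h_i(\bar x_i+z_i)$ is slow. Put $\cI=\int G\,d\mu$, so that $\eta^C/2\le\cI\le2H^C$.

For $B\subseteq\{1,\dots,C\}$ write $F_{-B}(\theta)=\prod_{i\notin B}F_i(\theta_i)$, and define $h_{-B}$ in the same way. Let $\bk$ be a multi-index. Integrating Lemma~\ref{lem:key}(i) against the spectral measure of $\partial^{\bk}h_{-B}(\bar x+\cdot)$, and using \eqref{eq:H}, gives
\[
\Big|\partial^{\bk}\cD F_{-B}(\bar x)-\int\partial^{\bk}h_{-B}(\bar x+z)\,d(\mu_+-\mu_-)(z)\Big|\le L^{|\bk|}\,\cI/N .
\]
It follows that
\begin{equation}\label{eq:upper}
|\partial^{\bk}\cD F_{-B}(\bar x)|\le2L^{|\bk|}\eta^{-|B|}\cI .
\end{equation}
For $B=\emptyset$ we have $|h_{-\emptyset}(\bar x+z)|\le G(z)$, and $h_{-\emptyset}(\bar x+z)=G(z)$ if no index is bad. So Lemma~\ref{lem:key}(ii) also gives
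\begin{equation}\label{eq:lower}
\cD F_{-\emptyset}(\bar x)\ge(1-3/N)\,\cI-2\cI\sum_i\mathbf 1\{i\text{ bad}\}.
\end{equation}

\textit{(b) The truncation error.} Let $\Delta_i(t)=F_i(t)-q_{y_i}(t/\sigma_i)$ and $\Delta_B(\theta)=\prod_{i\in B}\Delta_i(\theta_i)$. Then $F=\sum_B(-1)^{|B|}\Delta_BF_{-B}$. Fix $B\ne\emptyset$, and write $\langle v_j,\nabla\rangle=D_j'+D_j''$, where $D'_j$ contains the coordinates in $B$ and $D''_j$ the others. Then
\[
\cD(\Delta_BF_{-B})=\sum_{J\subseteq A}\Big(\prod_{j\in J}D_j'\,\Delta_B\Big)\Big(\prod_{j\in J}(1+D_j'')^{-1}\,\cD F_{-B}\Big).
\]
The inverses are geometric series. They converge because the absolute coefficients of $D_j''$ sum to at most $\delta/L$, and the spectral measure of $F_{-B}$ is supported in $[-L,L]^C$. By \eqref{eq:upper}, the second factor at $\bar x$ is at most $2\eta^{-|B|}\cI\,2^{|J|}$ in absolute value.

Each coefficient of $D'_j$ is at most $4/N$ in absolute value. Moreover, $(1+\frac8N\sum_{i\in B}\partial_i)^n$ is dominated coefficientwise by $\exp(8\sum_{i\in B}\partial_i)$. By \eqref{eq:taylor},
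\[
|\cD(\Delta_BF_{-B})(\bar x)|\le2\eta^{-|B|}\cI\prod_{i\in B}\|\Delta_i\|_{[9]}\le2\cI\,(\eta N^3)^{-|B|}.
\]
As $C\le N$, the sum over $B\ne\emptyset$ is at most $\cI/N$. With \eqref{eq:lower}, this yields
\begin{equation}\label{eq:combined}
\cD F(\bar x)\ge\cI/2-2\cI\sum_i\mathbf 1\{i\text{ bad}\}.
\end{equation}

\textit{(c) Averaging over the pilots.} Expectations here are over the partition. We claim that
\begin{equation}\label{eq:bad}
\EE[\cI\,\mathbf 1\{i\text{ bad}\}]\le2N^{-2}\,\EE\,\cI .
\end{equation}
If $\tau=\sigma_0$, no index is bad. Otherwise
\[
\hat\lambda=\rho^3N\tau^2\ge s\kappa^2C^2\ell^4/(2N).
\]
Project the data onto a unit eigenvector for $\hat\lambda$. The projections lie in an interval of length $2\sqrt C$ and have variance $\hat\lambda$.

Let $\mathcal F_i$ be generated by $A$ and the pilots other than $A_i$. Let $E_i$ be the event that the projections have variance at least $(1-\gamma)\hat\lambda$ on the union of $A_i$ and the reserve. This union is determined by $\mathcal F_i$, and it is a uniformly random set of size at least $\gamma N$. So (V) gives $\PP(E_i^c)\le e^{-\kappa sC\ell}$. By \eqref{eq:H},
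\[
\EE[\cI\,\mathbf 1_{E_i^c}]\le2H^Ce^{-\kappa sC\ell}\le N^{-2}\,\EE\,\cI .
\]

Given $\mathcal F_i$, the pilot $A_i$ is a uniform subset of that union of size $b$. If its projected variance is at least $(1-\gamma)^2\hat\lambda$, then $\lambda_i\ge\rho\hat\lambda$ and $i$ is not bad. Since $b\hat\lambda/C\ge\gamma s\kappa^2\ell^4/4$, (V) gives $\PP(i\text{ bad}\mid\mathcal F_i)\le e^{-\kappa s\ell}$ on $E_i$. Thus on $E_i$, for every $t$,
\[
\EE[\bar h_i(t)\mathbf 1\{i\text{ bad}\}\mid\mathcal F_i]\le He^{-\kappa s\ell}\le N^{-2}\eta\le N^{-2}\,\EE[\bar h_i(t)\mid\mathcal F_i].
\]
The measure $\mu$, the point $\bar x$ and the other factors of $G$ are determined by $\mathcal F_i$. Multiplying by those factors and integrating gives $\EE[\cI\,\mathbf 1\{i\text{ bad}\}\mathbf 1_{E_i}]\le N^{-2}\EE\,\cI$. This proves \eqref{eq:bad}. Now \eqref{eq:combined} gives
\[
\EE\,\cD F(\bar x)\ge(1/2-4C/N^2)\,\EE\,\cI\ge\eta^C/8,
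\]
which is \eqref{eq:goal}.

\textit{(d) Small values of $\Gamma$.} The event $S=\{\Gamma<(1-\gamma)n\}$ has probability at most $e^{-\gamma^2n/2}\le1/2$. For $k\le n/4$,
\[
\EE(n/\Gamma)^{2k}=n^{2k}(n-2k)!/n!\le4^k,
\]
so $\EE[(n/\Gamma)^k\mathbf 1_S]\le2^ke^{-\gamma^2n/4}$. Coefficientwise domination gives
\[
|\cD F(\bar x)|\le\sum_{\bk}(2n/\Gamma)^{|\bk|}\,|\partial^{\bk}F(\bar x)|/\bk! .
\]
Since $\deg F\le n/4$, it follows from \eqref{eq:taylor} that
\[
\EE_\Gamma\big[|\cD F(\bar x)|\mathbf 1_S\big]\le e^{-\gamma^2n/4}\prod_i\|q_{y_i}(\cdot/\sigma_i)\|_{[5]}\le e^{-\gamma^2n/4+5WC/\sigma_0}\le\eta^C/32 .
\]
The last step uses $C/\sigma_0\le N/\kappa$ and $C\le N/(\varepsilon\kappa)$. Combining this with \eqref{eq:blossom} and \eqref{eq:goal},
\[
Q(y\mid x)\ge\eta^C/16-\eta^C/32>0 .
\]

\subsubsection*{Step 5: Accuracy}

Let the data be iid from $P$, and put $\bar\lambda=N\sigma(P)^2\ge\lambda(P)$. Then $b\bar\lambda/C\ge\gamma\kappa^2\ell^4/2$. We have
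\[
b\lambda_i\le\Big\|\sum_{j\in A_i}(X_j-\theta)(X_j-\theta)^\top\Big\| .
\]
By (M) with $r_0=4C$ and $m_0=b\bar\lambda$, we get $\lambda_i\le(1+\gamma)\bar\lambda$ except with probability at most $\gamma/2$. If $\sigma(P)>\sigma_0$, then (V), applied along a top eigenvector, gives $\lambda_i\ge(1-\gamma)\lambda(P)$ except with probability at most $\gamma/2$. So with probability at least $1-\gamma$,
\[
\sigma(P)\le\sigma_i\le\rho^{-2}\sqrt{1+\gamma}\,\sigma(P)\le(1+10\gamma)\,\sigma(P).
\]

Let $|t|\le1/\varepsilon$, and note that $|\theta_i|/\sigma_i\le N/2$. At most one cell $I_y$ has $t$ in its interior, and that cell has length at most $\gamma$. By \eqref{eq:product}, Lemma~\ref{lem:marg} and \eqref{eq:taylor},
\[
\big|\PP(Z_i\le t)-\EE\,\Phi(t-\theta_i/\sigma_i)\big|\le3\gamma+KN^{-3}+\gamma\le5\gamma .
\]
The derivative of $\Phi(t-\theta_i/\sigma)$ with respect to $\log\sigma$ is at most $1+|t|\le2/\varepsilon$ in absolute value. The total error in part b) is therefore at most $6\gamma+20\gamma/\varepsilon\le\varepsilon$. \qed

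\subsection{Proof of Theorem \ref{thm:region}}\label{app:region}

The operator $\sum_ie_i\psi_i\otimes\psi_i$ and the Gram matrix $R_e$ have the same nonzero eigenvalues. So the two conditions in part a) are equivalent.

\textit{Part b).} Fix a large integer $n$, put $B=\log n$, and let $\chi$ denote clipping to $[-B,B]$. Form $n$ disjoint blocks of $\lfloor N/n\rfloor$ observations. On each block compute the vector
\[
\big(\sqrt{w_i}\,\chi(T_i)/B\big)_{i\le C}\in[-1,1]^C .
\]
These $n$ vectors are iid under every $P$. Apply Theorem~\ref{thm:main} to them with accuracy $\varepsilon/2$. The resulting procedure is exactly independent and does not depend on $P_0$.

Let $h_i=\langle\psi_i,g\rangle$, so that $|h_i|\le1/\varepsilon$. By Le Cam's third lemma \cite[Chapter 6]{vdv}, under $P_{N,g}$ the statistics of one block converge in law to $\xi\sim\cN(h/\sqrt n,R)$. As $N\to\infty$, the ratio $\theta_i/\sigma(P)$ of Theorem~\ref{thm:main} therefore converges to
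\begin{equation}\label{eq:ratio}
\frac{\sqrt{nw_i}\ \EE\chi(\xi_i)}{\max\{\sqrt{\lambda^{(n)}},\ \kappa C\log^3n/\sqrt n\}},
\end{equation}
where $\lambda^{(n)}$ is the largest eigenvalue of the covariance matrix of $(\sqrt{w_i}\chi(\xi_i))_i$.

Now let $n\to\infty$. We have
\[
\sqrt n\,\EE\chi(\xi_i)=h_i\int_0^1\PP\big(|\cN(uh_i/\sqrt n,1)|<B\big)\,du\to h_i .
\]
Also $\EE(\chi(\xi_i)-\xi_i)^2\to0$, so $\lambda^{(n)}\to\lmax(R_w)\ge\max_iw_i$. Both limits are uniform over correlation matrices $R$ and over $\|h\|_\infty\le1/\varepsilon$. Hence one choice of $n$ puts \eqref{eq:ratio} within $\varepsilon/2$ of $h_i\sqrt{w_i/\lmax(R_w)}$ for all $P_0$ and $g$. This proves part b).

\textit{Sufficiency in part a).} Suppose $c=\lmax(R_e)\le1$. Then $e_i\le c\le1$, and part b) with $w=e$ attains $e/c$. Use it with an accuracy much smaller than $\varepsilon$. For $\|g\|\le1/\varepsilon$ the target means are at most $1/\varepsilon$ in absolute value. So the limiting error in the distribution functions is then at most $\varepsilon$ on the whole line. Replace $Z_i$ by $\sqrt c\,Z_i+\sqrt{1-c}\,Z_i'$, where the $Z'_i$ are fresh independent standard normal variables. This preserves exact independence and the uniform error bound, and it gives efficiencies $e$.

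\textit{Necessity.} Suppose that $e$ is attainable, and fix a bounded $g$ of mean zero. Put $m_i=\sqrt{e_i}\langle\psi_i,g\rangle$, and assume $m\ne0$. A diagonal argument gives exactly independent procedures at sample sizes $N_k\to\infty$ whose $i$th output tends in law to $\cN(0,1)$ under $P_0$ and to $\cN(m_i,1)$ under $P_{N_k,g}$. By independence, the output vector tends to $\cN(0,\Id)$ and $\cN(m,\Id)$ respectively. The test that rejects when $\langle m,Z\rangle>0$ therefore has limiting size $1/2$ and limiting power $\Phi(|m|)$.

Under $P_0$, the log likelihood ratio of the data tends to $\cN(-\|g\|^2/2,\|g\|^2)$. By the Neyman--Pearson lemma, tests of limiting size $1/2$ have limiting power at most $\Phi(\|g\|)$ \cite[Chapter 15]{vdv}. Hence $|m|\le\|g\|$. Since bounded functions are dense and the $\psi_i$ have mean zero, \eqref{eq:info} follows.

Finally, \eqref{eq:info} implies $\lmax(R)\min_ie_i\le1$, and equal efficiencies $1/\lmax(R)$ satisfy \eqref{eq:info}. \qed

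\subsection{Proof of Theorem \ref{thm:capacity}}\label{app:capacity}

\textit{Upper bound.} Apply Theorem~\ref{thm:main} with $\varepsilon=\min\{\beta/2,1/c_{\alpha/2}\}$, and reject when $|Z_i|\ge c_{\alpha/2}$. The level is exactly $\alpha$. If $|\theta_i|\ge d$, the power is at least $\Phi(d/\sigma(P)-c_{\alpha/2})-\beta/2$. This is at least $1-\beta$ once $d/\sigma(P)$ exceeds a constant depending on $\alpha$ and $\beta$. That holds for all $P$ with $\lambda(P)\le\Lambda$ when $N$ is a large enough multiple of $\Lambda/d^2+(C/d)\log^2(C/d)$.

\textit{The information bound.} Put $\Delta=1-\alpha-\beta$. Under $P_t$, let the first $\Lambda$ coordinates equal one common $\pm1$ variable of mean $t$, and let the other coordinates be $0$. Then $\lambda(P_t)\le\Lambda$, and
\[
\mathrm{KL}(P_0\|P_d)=-\tfrac12\log(1-d^2)\le d^2 .
\]
The first $\Lambda$ decisions are independent under both laws. Each has rejection probabilities that differ by at least $\Delta$. Data processing and Pinsker's inequality give
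\[
Nd^2\ge2\Lambda\Delta^2 .
\]

\textit{The degree bound.} Consider all distributions on $\{-1,1\}^C$, parametrized by $2^C-1$ free cell probabilities. The probability of any output event is a polynomial of degree at most $N$ in these parameters. Let $\pi_i$ be the probability that test $i$ rejects. By exact independence, $\prod_i\pi_i$ equals the probability that all the tests reject. This identity holds on a set with nonempty interior, so it is an identity of polynomials.

Let $P^i_t$ give probability $2^{-C}(1+tx_i)$ to the point $x$, for $t\in[-1,1]$. Its coordinates are independent, so $\lambda(P_t^i)\le1$, and $\theta_i=t$. Thus $\pi_i(P^i_d)-\pi_i(P^i_0)\ge\Delta$. In particular no $\pi_i$ is the zero polynomial, and so
\[
\sum_i\deg\pi_i=\deg\prod_i\pi_i\le N .
\]
The function $\varphi\mapsto2\pi_i(P^i_{\sin\varphi})-1$ is a trigonometric polynomial of degree at most $\deg\pi_i$, bounded by $1$ in absolute value. By (B),
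\[
2\Delta\le\arcsin(d)\deg\pi_i\le2d\deg\pi_i .
\]
Summing over $i$ gives $N\ge C\Delta/d$. Averaging the two lower bounds completes the proof. \qed

\end{document}
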